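# Linear Convergence of Extended Successive Convex Approximation to Local Minimizers in Phase Retrieval with Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase retrieval with dictionary learning estimates a dictionary and sparse codes from the magnitudes of linear measurements. Liu, Tillmann, Yang, Eldar, and Pesavento showed that the limit points of their compact-SCAphase algorithm are Clarke stationary. In this paper, we strengthen both the mode of convergence and the quality of the limit. For real signals and a real measurement operator of any rank, a deterministic variant of the algorithm converges *linearly* to a *local minimizer*, from every starting point and for almost all measurements. No generative model, incoherence, or nondegeneracy is assumed, and the objective is not perturbed. The proof rests on a gradient dominance inequality valid near all stationary points and on an exact polynomial-time test for local minimality. For complex signals and operators, we show that the unmodified algorithm converges for all measurements, and linearly for almost all measurements whenever its limit is locally identifiable.

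## I. Introduction

Phase retrieval is the reconstruction of a signal from linear measurements whose phases have been lost, as happens in optical imaging and crystallography [2]. Sparsity makes the reconstruction more stable, and the sparsifying dictionary can be learned from the same measurements. DOLPHIn [3] and SC-PRIME [4] do this by block updates. Liu et al. [1] extended successive convex approximation (SCA) [5] to this task and obtained the parallel algorithm compact-SCAphase. Their convergence theorem [1, Thm. 3] states that each limit point is Clarke stationary (C-stationary). It gives neither convergence of the iterates nor a rate, and the limit points may admit descent directions.

Convergence of iterates is usually derived from the Łojasiewicz inequality [6]–[9]. This has been done for phase retrieval with a fixed prior [10] and with an orthogonal dictionary [11]. The argument yields a linear rate when the Łojasiewicz exponent is $1/2$, which is known for certain structured problems and matrix factorizations [12], [13]. For dictionary learning, linear rates and strict saddle properties have been obtained under generative models [14], [15].

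On the other hand, several methods reach directional stationary points of nonsmooth problems [16]–[19]. Among the most recent, Le Thi et al. [18] prove convergence of the whole sequence for difference-of-convex programs with a finite maximum. Greenstein and Hallak [19] obtain directional stationary limit points by adding a random step to any feasible method. Such points can still be saddles.

Local minimality is available after a generic linear function of *all* variables is added to the objective [20], [21]. The algorithmic conclusion of [21] also requires Clarke regularity and can fail without it [22]. These results do not cover the problem in [1]. Its loss is not Clarke regular, and measurement noise perturbs it in too few directions to isolate the stationary points or to enforce strict complementarity.

The contributions of this paper are as follows.

- In the real model, we show that generic measurements imply gradient dominance near *every* stationary point, including points with vanishing measurements and with repeated or unused atoms.
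- In the same setting, we characterize local minimizers by coordinate derivatives and polynomially many semidefiniteness tests.
- We add two deterministic steps to compact-SCAphase and prove linear convergence to a local minimizer from every starting point.
- For the unmodified algorithm, real or complex, we prove convergence for all data, and a linear rate for generic data at identifiable limits.

Section II states the problem and Section III the algorithm. The results are given in Section IV, and Section V concludes. All proofs are in the appendices.

## II. Notation and Problem Formulation

### A. Notation

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$. Gradients and adjoints refer to the real inner product $\langle U,V\rangle=\Re\operatorname{tr}(U^{\mathsf H}V)$, whose norm is $\|\cdot\|$. The entrywise $\ell_1$-norm is $\|\cdot\|_1$, and $e_i$ is a standard basis vector. We write $a\lesssim a'$ if $a\le Ca'$ with $C$ independent of the sequence index.

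For $S=(D,Z)\in\mathbb K^{N\times P}\times\mathbb K^{P\times I}$, the atom $d_p$ is the $p$th column of $D$, and $z_p^{\mathsf T}$ is the $p$th row of $Z$. Atom $p$ is *used* if $z_p\ne0$. The point $S$ is *normalized* if its used atoms have unit norm and its unused atoms are zero.

### B. Problem Formulation

Given a linear operator $\mathcal F:\mathbb K^{N\times I}\to\mathbb C^M$, measurements $y\in\mathbb R_+^M$, and $\lambda>0$, the problem of [1] is
$$\min_{\|d_p\|\le1,\ Z}\ h(S)=f(S)+\lambda\|Z\|_1,\qquad f(S)=\tfrac12\big\|y-|u|\big\|^2,\quad u=\mathcal F(DZ).\tag{1}$$
Each $b$ with $|b|=y$ defines a majorizing function
$$h_b(S)=f_b(S)+\lambda\|Z\|_1\ge h(S),\qquad f_b(S)=\tfrac12\|b-u\|^2.\tag{2}$$
Equality holds exactly for $b\in\mathcal B(S)=\{b:|b|=y,\ \bar b_mu_m\ge0\ \forall m\}$.

Let $R=\mathcal F^*(b-u)$, with columns $r_i$. The partial gradients of $f_b$ are $-R\bar z_p$ and $-d_p^{\mathsf H}r_i$. We call $(b,S)$ a *stationary pair* if $S$ is feasible and satisfies the first-order conditions for $h_b$. They read
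$$d_p^{\mathsf H}r_i\in\lambda\,\partial|z_{pi}|,\qquad R\bar z_p=\nu_pd_p,\qquad \nu_p=\lambda\|z_p\|_1,\qquad \|d_p\|=1\text{ if }z_p\ne0.\tag{3}$$
The value of the multiplier $\nu_p$ follows by taking the inner product of the second condition with $d_p$. For a stationary pair, put
$$\Omega=\operatorname{supp}Z\ \subseteq\ E=\{(p,i):|d_p^{\mathsf H}r_i|=\lambda\},\qquad \sigma_{pi}=d_p^{\mathsf H}r_i/\lambda .$$

Let $\mathcal M=\operatorname{supp}y$. A statement holds for *generic* $y$ if, for fixed $\mathcal F,P,\lambda,\mathcal M$, it holds outside the zero set of a nonzero polynomial in $(y_m)_{m\in\mathcal M}$. If the additive noise has a density and negative measurements are clipped to zero, as in the simulations of [1], then $y$ is generic with probability one.

In the *real model*, $\mathbb K=\mathbb R$, both $\mathcal F$ and $b$ are real, and the rows of $\mathcal F$ indexed by $\mathcal M$ span its row space. The last condition is automatic if no measurement is clipped. The operator may be undersampled and the dictionary overcomplete.

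## III. Proposed Algorithm

### A. Separable Convex Approximation

We keep the search direction of [1]. At the current point $S$, choose $b\in\mathcal B(S)$. Minimize $h_b$ separately over each atom, within the unit ball, and over each entry of $Z$, with all other variables fixed at $S$. Ties may be broken arbitrarily. Collect the minimizers in $(\widetilde D,\widetilde Z)$ and set $(\Delta D,\Delta Z)=(\widetilde D-D,\widetilde Z-Z)$.

The *gap* $Q=Q(S,b)$ is the sum of the decreases of $h_b$ in these $P+PI$ subproblems. It vanishes exactly at stationary pairs.

### B. Step Size Computation

Compact-SCAphase moves to $S+\gamma(\Delta D,\Delta Z)$, where $\gamma\in[0,1]$ minimizes the quartic
$$\phi(\gamma)=f_b\big(S+\gamma(\Delta D,\Delta Z)\big)-f_b(S)+\gamma\lambda\big(\|Z+\Delta Z\|_1-\|Z\|_1\big).\tag{4}$$
By (2) and convexity of the penalty, $\phi(\gamma)$ is an upper bound on the change in $h$.

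The product $\Delta D\Delta Z$ may force short steps when a row of $Z$ is small. Our *split rule* therefore also performs the search (4) for the directions $(\Delta D,0)$ and $(0,\Delta Z)$. Of the three resulting steps, it takes the one with the smallest value of $\phi$.

### C. Escape Step

This step is defined for the real model. Let $S$ be normalized, and let $\Lambda\supseteq\operatorname{supp}Z$ be a set of pairs $(p,i)$ with $p$ used. Let $T_\Lambda$ be the space of directions $V=(A,B)$ such that $\operatorname{supp}B\subseteq\Lambda$, $a_p\perp d_p$ for used atoms, and $a_p=0$ for unused ones. Write $\beta_p^{\mathsf T}$ for the rows of $B$. With $\nu_p=d_p^{\mathsf T}Rz_p$, define a linear map $J$ and a symmetric bilinear form $H$ by
$$JV=\mathcal F(AZ+DB),\qquad H(V,V)=\|JV\|^2+\sum_p\big(\nu_p\|a_p\|^2-2a_p^{\mathsf T}R\beta_p\big).\tag{5}$$
Let $S(\alpha)$ be $S+\alpha V$ with each used atom divided by its norm. Expansion gives
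$$f_b(S(\alpha))=f_b(S)-\alpha\langle R,AZ+DB\rangle+\tfrac{\alpha^2}{2}H(V,V)+O(|\alpha|^3).\tag{6}$$

At iteration $t$, we round the iterate to a normalized point $\widehat S$. Entries with $|z_{pi}|<1/t$ are set to zero, each pair $(d_p,z_p)$ with a vanishing member is set to zero, and the other atoms are divided by their norms. With $\alpha=t^{-1/3}$, and with $R$ and $H$ evaluated at $(b,\widehat S)$, we form the following candidates.

- **(C1)** Change one entry of $\widehat Z$ by $\pm\alpha$.
- **(C2)** Take $\widehat S(\pm\alpha)$ along a unit eigenvector for the least eigenvalue of $H$ on $T_\Lambda$. Here $\Lambda$ ranges over $\operatorname{supp}\widehat Z$ and its extensions by one pair $(p,i)$ with $p$ used.
- **(C3)** For an unused atom $p$ and a column with $r_i\ne0$, set $d_p=r_i/\|r_i\|$ and $z_{pi}=\alpha$.

Each kind of move has a precedent: coordinate probes [23], [24], negative curvature steps [25], and the insertion of an atom [26]. The point of our analysis is that this short list suffices.

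> **Algorithm 1.** Choose any feasible $S^{(0)}$. For $t=0,1,\dots$:
> 1. Choose $b^{(t)}\in\mathcal B(S^{(t)})$.
> 2. If $t$ is a power of two, find the candidate $S'$ in (C1)–(C3) with least $h$. If $h(S')\le h(S^{(t)})-1/t$, replace $S^{(t)}$ by $S'$ and choose $b^{(t)}\in\mathcal B(S')$.
> 3. Compute $(\Delta D,\Delta Z)$ and obtain $S^{(t+1)}$ by the split rule.

## IV. Convergence and Complexity

### A. Convergence Analysis

All algorithms are run without a stopping criterion. They never increase $h$, so $h(S^{(t)})$ has a limit $h^\star$. Put $\eta_t=h(S^{(t)})-h^\star$.

An unused atom affects neither $h$ nor $DZ$, and its subproblem leaves it undetermined. We therefore report such atoms as zero. A run *converges to* a normalized point $S^\star$ if
$$\mathrm{err}_t=\|Z^{(t)}-Z^\star\|+\sum_{p:\,z_p^\star\ne0}\|d_p^{(t)}-d_p^\star\|\to0 .$$
Then $\|D^{(t)}Z^{(t)}-D^\star Z^\star\|\lesssim\mathrm{err}_t$ and $h(S^\star)=h^\star$. The convergence is *linear* if $\mathrm{err}_t+\eta_t=O(\rho^t)$ for some $\rho<1$. Our main result is the following.

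**Theorem 1.** *Consider the real model with generic $y$. From every feasible starting point, Algorithm 1 accepts finitely many escape steps and converges linearly to a local minimizer $S^\star$ of (1). If $S^\star$ has an unused atom, it is also a global minimizer of $h_b$ on the feasible set for some $b\in\mathcal B(S^\star)$.*

*Proof:* See Appendix E.

The proof combines three results. The first holds in the full setting of [1] with $\lambda>0$.

**Theorem 2.** *For every $\mathbb K$, $\mathcal F$, $y$, and feasible starting point, compact-SCAphase converges to a point $S^\star$, with or without the split rule. The codes and the atoms used in $S^\star$ have trajectories of finite length. For every limit point $b$ of $(b^{(t)})$, we have $b\in\mathcal B(S^\star)$, and $(b,S^\star)$ is a stationary pair.*

The gradient of a smooth majorizing function at a point of contact is a Clarke subgradient. Hence zero lies in the sum of $\partial_Cf(S^\star)$, the subdifferential of the penalty, and the normal cone. This is C-stationarity in the reformulation used in [1, App. C].

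The second result supplies the rate.

**Theorem 3.** *Consider the real model with generic $y$. For every level $\bar h$ there are $C,\epsilon_0>0$ such that*
$$h_b(S)-\bar h\le C\,Q(S,b)\tag{7}$$
*whenever $|b|=y$, $S$ is feasible, and $h_b(S)\le\bar h+\epsilon_0$. Consequently, the following hold from every feasible starting point.*

*(a) With the split rule, compact-SCAphase converges linearly.*

*(b) Without any modification, it satisfies $\eta_t=O(t^{-2})$ and $\mathrm{err}_t=O(t^{-1})$. It converges linearly if all atoms of its limit are used.*

*Proof:* See Appendix A for Theorem 2 and Appendix C for Theorem 3.

The third result identifies the local minimizers. Although $\mathcal B(S)$ may have exponentially many elements, the curvature needs to be tested for only one of them.

**Theorem 4.** *Consider the real model with generic $y$. Let $(b,S)$ be a stationary pair with $S$ normalized and $b\in\mathcal B(S)$. Then $S$ is a local minimizer of (1) if and only if both of the following hold.*

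*(T1) The directional derivatives of $h$ along each coordinate of $Z$, in both directions, are nonnegative.*

*(T2) $H$ is positive semidefinite on $T_\Omega$ and on $T_{\Omega\cup\{j\}}$ for each $j\in E\setminus\Omega$.*

*Proof:* See Appendix D.

For complex signals or operators, we need a condition on the limit. The trivial phase ambiguities are the maps $(D,Z)\mapsto(D\Phi,\Phi^{-1}Z\Phi')$, where $\Phi,\Phi'$ are diagonal unitary matrices over $\mathbb K$ and $|\mathcal F(X\Phi')|=|\mathcal F(X)|$ for all $X$. We call a stationary point *identifiable* if:

- all atoms are used, and $u_m\ne0$ for $m\in\mathcal M$;
- every direction $(A,B)$ with $\langle a_p,d_p\rangle=0$ and $\operatorname{supp}B\subseteq E$ that preserves $(|u_m|)_{m\in\mathcal M}$ to first order is tangent to the orbit of these ambiguities.

**Theorem 5.** *Let $\mathbb K$ and $\mathcal F$ be arbitrary and let $y$ be generic. Every run of the unmodified compact-SCAphase algorithm with an identifiable limit converges linearly.*

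*Proof:* See Appendix F.

### B. Two Examples

**The escape step is necessary.** Let $N=P=1$, $I=3$, $\lambda=3$, and $\mathcal F(x)=(x_1+2x_2,\ x_1-2x_2,\ x_3)$, with $y$ near $(1,1,5)$ and the convention $\operatorname{sign}0=1$. Start compact-SCAphase where the entries of the code satisfy $z_1>2|z_2|$ and $h<\|y\|^2/2$. Such points contain an open set near $d=1$, $z=(0,0,2)$.

While $b_1$ and $b_2$ have equal signs, the soft-thresholding arguments for $z_1$ and $z_2$ have moduli $|d|(y_1+y_2)<3$ and $2|d||y_1-y_2|<3$. So $(z_1,z_2)$ is multiplied by $1-\gamma$, and the signs remain equal. The limit has $z_1=z_2=0$, and $|d|=1$ because $h^\star<\|y\|^2/2$. Its directional derivative along $z_2$ is $3-2(y_1+y_2)<0$. Thus the unmodified algorithm misses local minimizers for open sets of data and starting points.

**Generic data do not remove degeneracy.** Let $N=P=1$, $\mathcal F(x)=x_1+x_2$, and $y>\lambda$. The segment $d=1$, $z\ge0$, $z_1+z_2=y-\lambda$ consists of minimizers, and $E\ne\Omega$ at its endpoints. Theorems 3 and 4 cover such points.

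### C. Computational Complexity

The split rule adds one application of $\mathcal F$ and two scalar quadratic minimizations to an iteration. An escape step solves at most $PI+1$ symmetric eigenvalue problems of order at most $P(N+I)$ and evaluates $h$ at $O(PI)$ points. These tasks can run in parallel, and they occur only $O(\log T)$ times in $T$ iterations. The test in Theorem 4 takes polynomially many arithmetic operations.

## V. Conclusion

For the real model and generic measurements, we have replaced subsequential C-stationarity by linear convergence to a local minimizer, with no hypothesis on the starting point or the limit. The constants in the rates depend on the instance and the run, and we do not bound them.

In the complex model, convergence is unconditional, but our linear rate assumes identifiability and we do not prove local minimality. The real proofs use the fact that the penalty is linear on each orthant. Whether Theorem 1 has an unconditional complex counterpart remains open.

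## Appendix A: Proof of Theorem 2

We follow the Łojasiewicz method [7], [8], treating the phases as extra variables as in [10]. The additional difficulty is that the subproblems are not uniformly strongly convex.

Since $h$ does not increase, $Z$, $b-u$, and $Q$ are bounded along the run. We drop the index $t$ where possible.

**Length of the code direction.** Put $c_{pi}=\|\mathcal F(d_pe_i^{\mathsf T})\|$ and
$$W=\sum_p\|\mathcal F(\Delta d_pz_p^{\mathsf T})\|^2+\sum_{p,i}c_{pi}^2|\Delta z_{pi}|^2 .$$
Optimality in the convex subproblems gives $W\le2Q$, term by term.

The subproblem for $z_{pi}$ minimizes $\frac12c_{pi}^2|z|^2-\langle g,z\rangle+\lambda|z|$, where $g=c_{pi}^2z_{pi}+d_p^{\mathsf H}r_i$ satisfies $|g|\lesssim c_{pi}$. If $|g|>\lambda/2$, then $c_{pi}\gtrsim1$. Otherwise $\widetilde z_{pi}=0$, and the decrease is at least $\lambda|z_{pi}|/2\gtrsim|\Delta z_{pi}|^2$. Hence
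$$\|\Delta Z\|^2\lesssim Q.\tag{8}$$

**Decrease.** Suppose $Q>0$. Let $v_1=\mathcal F(\Delta DZ+D\Delta Z)$ and $v_2=\mathcal F(\Delta D\Delta Z)$. Both are $O(\sqrt Q)$, by $W\le2Q$ and (8). We have $\phi(\gamma)=-q\gamma+c_2\gamma^2+c_3\gamma^3+c_4\gamma^4$ with
$$q=Q+\tfrac W2\in[Q,2Q],\quad c_2=\tfrac12\|v_1\|^2-\langle b-u,v_2\rangle,\quad c_3=\langle v_1,v_2\rangle,\quad c_4=\tfrac12\|v_2\|^2 .$$
Set $\Gamma=q+\max\{c_2,0\}+|c_3|+c_4\lesssim\sqrt Q$. The trial step $q/(2\Gamma)$ shows that $-\min\phi\ge q^2/(4\Gamma)$.

If $c_2\le2|c_3|+q$, then $\Gamma\lesssim Q$. Otherwise $\Gamma\lesssim c_2$, and the optimal step satisfies $0>\phi(\gamma)\ge-q\gamma+c_2\gamma^2/2$, so $\gamma\le2q/c_2$. In both cases,
$$\eta_t-\eta_{t+1}\gtrsim\max\{Q_t^{3/2},\ \gamma_tQ_t\}.\tag{9}$$
For the two extra directions of the split rule, $v_2=0$, and their gaps add up to $Q$. The same calculation gives a decrease $\gtrsim Q$. For that rule we define $\gamma_t=1$. Then (9) still holds, and $\gamma_t$ still bounds the step size. In particular, $Q_t\to0$ under either rule.

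**Comparison with a proximal gradient step.** Let $S^+$ be the proximal gradient step for $h_b$ from $S$ over the feasible set, with step size $1/\ell$. Let $Q^{\rm pg}$ be the decrease of its quadratic model. For $\ell\ge1$, all such points lie in a fixed ball. Fix $\ell$ above the curvatures of all subproblems and the Lipschitz constant of $\nabla f_b$ on that ball. Then
$$\tfrac\ell2\|S^+-S\|^2\le Q^{\rm pg}\le Q,\qquad h_b(S)-3Q^{\rm pg}\le h_b(S^+)\le h_b(S).\tag{10}$$
Since $Q^{\rm pg}$ is continuous, each limit point $(b,S)$ of the run is a stationary pair. It satisfies $b\in\mathcal B(S)$ because $\mathcal B$ has a closed graph.

We use the following consequence of [6, Thm. 3.1] and compactness. Suppose $\Psi$ is semialgebraic, is continuous on its closed domain, and has compact sublevel sets. Then there is $\theta\in[1/2,1)$ such that $(\Psi-h^\star)^\theta\lesssim\operatorname{dist}(0,\partial\Psi)$ wherever $\Psi-h^\star$ is positive and small enough.

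Take $\Psi(S,b)=h_b(S)$, restricted to feasible $S$ and $|b|=y$. The vector $b-u(S)$ is normal to $\{|b|=y\}$ at $b\in\mathcal B(S)$. Therefore
$$\big(\nabla f_b(S^+)-\nabla f_b(S)-\ell(S^+-S),\ \ u(S)-u(S^+)\big)\in\partial\Psi(S^+,b),$$
and this subgradient is $O(\sqrt Q)$. By (10), either $\eta_t\le6Q_t$ or $\eta_t/2\le\Psi(S^+,b)-h^\star\le\eta_t$. Thus, for large $t$,
$$\eta_t^{2\theta}\lesssim Q_t.\tag{11}$$
By concavity, (9), and (11), we get $\eta_t^{1-\theta}-\eta_{t+1}^{1-\theta}\gtrsim\gamma_t\sqrt{Q_t}$. This also holds if $\eta_t=0$, since then $Q_t=0$. Summation gives
$$\sum_{\tau\ge t}\gamma_\tau\sqrt{Q_\tau}\lesssim\eta_t^{1-\theta}.\tag{12}$$
By (8), the codes have finite length and converge to some $Z^\star$.

**Used atoms.** Suppose $z_p^\star\ne0$. Applying (3) at all limit points shows that $\|R\bar z_p\|\to\lambda\|z_p^\star\|_1>0$. With $\mathcal Ld=\mathcal F(dz_p^{\mathsf T})$, the optimality condition for $\widetilde d_p$ is
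$$R\bar z_p-\mathcal L^*\mathcal L\Delta d_p=\mu\widetilde d_p,\qquad\mu\ge0,\qquad\mu(1-\|\widetilde d_p\|)=0 .$$
Since $\|\mathcal L\Delta d_p\|^2\le W\to0$, eventually $\mu\gtrsim1$ and $\|\widetilde d_p\|=1$. The decrease in this subproblem is then at least $\mu\langle\widetilde d_p,\Delta d_p\rangle\ge\frac\mu2\|\Delta d_p\|^2$. Hence $\|\Delta d_p\|^2\lesssim Q$.

Now (12) gives finite length of $d_p$ and $\mathrm{err}_t\lesssim\eta_t^{1-\theta}$. Setting unused atoms to zero preserves (3). ∎

## Appendix B: Stationary Pairs for Generic Data

The following form of Sard's theorem is standard; cf. [20].

**Lemma 1.** *Let $\mathcal W\subseteq\mathbb R^n\times\mathbb R^k$ be semialgebraic. For $b$ outside a proper algebraic subset of $\mathbb R^n$, every $(b,x)\in\mathcal W$ lies on the graph of a smooth map that is defined near $b$ and whose graph is contained in $\mathcal W$.*

*Proof:* Partition $\mathcal W$ into finitely many smooth semialgebraic manifolds [27, Prop. 2.9.10]. On each of them, the critical values of the projection to $\mathbb R^n$ form a semialgebraic set of dimension less than $n$ [27, Thm. 9.6.2]. Above any other value, the projection is a submersion and has local sections through every point. ∎

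In the real model, identify $b$ with an element of $\mathbb R^{\mathcal M}$. The *type* of a stationary pair $(b,S)$ records:

- the signs of the entries of $Z$ and $u$;
- which atoms are zero and which have unit norm;
- the signs of $d_p^{\mathsf T}r_i'\pm\lambda$, where $R'=\mathcal F^*(\xi\odot b-u)$, for each sign vector $\xi$;
- if $S$ is normalized, the sets $\Lambda$ for which $H\succeq0$ on $T_\Lambda$.

Here zero counts as a separate sign. There are finitely many types, and each defines a semialgebraic set. We take $y$ to be generic if all $b$ with $|b|=y$ avoid the exceptional sets of Lemma 1 for all types.

Every stationary pair with $|b|=y$ then lies on a smooth *branch* of stationary pairs of the same type, parametrized by a neighborhood of $b$. Dots denote derivatives along the branch in a direction $\dot b\in\mathbb R^{\mathcal M}$. At each point of the branch, $\dot R=\mathcal F^*(\dot b-\dot u)$, $\operatorname{supp}\dot Z\subseteq\Omega$, and
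$$\begin{aligned}\dot d_p^{\mathsf T}r_i+d_p^{\mathsf T}\dot r_i&=0&&\text{for }(p,i)\in E,\\ \dot Rz_p+R\dot z_p&=\dot\nu_pd_p+\nu_p\dot d_p&&\text{for all }p,\\ \dot d_p^{\mathsf T}d_p&=0&&\text{if }\|d_p\|=1.\end{aligned}\tag{13}$$

## Appendix C: Proof of Theorem 3

There are finitely many $b$, so fix one. For $L>\|\mathcal F\|^2$, we have $Q\ge Q_L$, where
$$\begin{aligned}Q_L={}&\sum_p\max_{\|d\|\le1}\Big[(d-d_p)^{\mathsf T}Rz_p-\tfrac L2\|z_p\|^2\|d-d_p\|^2\Big]\\&+\sum_{p,i}\max_z\Big[(z-z_{pi})d_p^{\mathsf T}r_i+\lambda|z_{pi}|-\lambda|z|-\tfrac L2(z-z_{pi})^2\Big].\end{aligned}\tag{14}$$
Each term is nonnegative. The function $Q_L$ is Lipschitz on bounded sets and vanishes exactly at stationary pairs.

If (7) fails, there are feasible $S_k$ with
$$0<h_b(S_k)-\bar h=k\varepsilon_k^2\to0,\qquad Q_L(S_k)\le\varepsilon_k^2 .$$
We will show that $h_b(S_k)-\bar h=O(\varepsilon_k^2)$ along a subsequence, which is a contradiction. We pass to subsequences freely and omit $k$.

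We may assume $S\to S^\circ$. Then $(b,S^\circ)$ is stationary and $h_b(S^\circ)=\bar h$. The unused atoms of $S^\circ$ need not vanish. Let $E$ and $\sigma$ refer to $S^\circ$, and put
$$\delta_p=d_p-d_p^\circ,\quad s_p=\|z_p\|,\quad\Delta u=u-u^\circ,\quad\Delta R=R-R^\circ=-\mathcal F^*\Delta u,\quad\omega=\varepsilon+\|\Delta u\| .$$

**Step 1: Reduction to one orthant.** Consider a nonzero entry $z_{pi}$ with $(p,i)\notin E$ or $\sigma_{pi}z_{pi}<0$. Such an entry tends to zero, while $\lambda-\operatorname{sign}(z_{pi})d_p^{\mathsf T}r_i\gtrsim1$. The trial value $z=0$ in (14) gives $z_{pi}=O(\varepsilon^2)$. Deleting these entries changes $h_b$ and $Q_L$ by $O(\varepsilon^2)$. We may therefore assume that there are none and that $Q_L=O(\varepsilon^2)$.

Then $\lambda\|z_p\|_1=d_p^{\circ\mathsf T}R^\circ z_p$, and expanding the square gives
$$h_b(S)-\bar h=\tfrac12\|\Delta u\|^2-\sum_p\delta_p^{\mathsf T}R^\circ z_p .$$
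The trial value $d=d_p^\circ$ in (14) gives $-\delta_p^{\mathsf T}Rz_p\le O(\varepsilon^2)+\frac L2s_p^2\|\delta_p\|^2$. Since $\Delta R=O(\omega)$,
$$h_b(S)-\bar h\lesssim\omega^2+\sum_ps_p^2\|\delta_p\|^2.\tag{15}$$

**Step 2: The residual controls the atoms.** We claim that
$$s_p\|\delta_p\|\lesssim\varepsilon+s_p\omega.\tag{16}$$
This is clear if $s_p=O(\varepsilon)$. So suppose $s_p/\varepsilon\to\infty$, and omit $p$.

Put $g=Rz$ and $\hat g=g/\|g\|$. Eventually $\|g\|\ge d^{\circ\mathsf T}Rz\ge\lambda s/2$. Since $\|d\|\le1$,
$$\kappa:=\|g\|-g^{\mathsf T}d\ge\tfrac12\|g\|\,\|\hat g-d\|^2 .$$
For $\tau\in(0,1]$, the trial value $d+\tau(\hat g-d)$ in (14) yields at least $\tau\kappa(1-2Ls\tau/\lambda)$. A small fixed $\tau$ gives $\kappa=O(\varepsilon^2)$. Hence
$$Rz=\|g\|d+O(\varepsilon),\qquad s(1-\|d\|)=O(\varepsilon^2),\qquad\|d^\circ\|=1.\tag{17}$$

For $(p,i)\in E$, let $\tau_i=\min\{|z_i|,\ (\lambda-\sigma_id^{\mathsf T}r_i)/L\}$. The trial value $z_i-\sigma_i\tau_i$ in (14) yields at least $L\tau_i^2/2$, so $\tau_i=O(\varepsilon)$. We may assume that the set $\mathcal I$ of indices at which the second term attains the minimum is constant. Then $\mathcal I\supseteq\operatorname{supp}z^\circ$, we have $z_i=O(\varepsilon)$ outside $\mathcal I$, and
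$$\delta^{\mathsf T}r_i^\circ+d^{\mathsf T}\Delta r_i=O(\varepsilon)\qquad(i\in\mathcal I).\tag{18}$$

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{r_i^\circ:i\in\mathcal I\}$, and let $\Pi^\perp$ be the complementary projector. By (18), $\Pi\delta=O(\omega)$. By (17), $\|g\|\Pi^\perp d=O(\varepsilon+s\omega)$. Dividing by $s$ and passing to the limit gives $\Pi^\perp d^\circ=0$. Thus $\Pi^\perp\delta=\Pi^\perp d$, and (16) follows.

By (15) and (16), it remains to show that $\omega=O(\varepsilon)$.

**Step 3: Genericity controls the residual.** Take a branch through $(b,S^\circ)$ and a direction $\dot b$, and evaluate all dotted quantities at $(b,S^\circ)$. Write $x\approx x'$ if $x-x'=O(\varepsilon)+o(\omega)$. We claim that, for each atom,
$$U:=\langle dz^{\mathsf T}-d^\circ z^{\circ\mathsf T},\dot R\rangle\ \approx\ \dot d^{\mathsf T}\Delta Rz^\circ+d^{\circ\mathsf T}\Delta R\dot z.\tag{19}$$
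By (3) and (13), $\dot d^{\mathsf T}R^\circ z^\circ=0$ and
$$U=\delta^{\mathsf T}\dot Rz-\dot d^{\mathsf T}R^\circ z .$$
If $s=O(\varepsilon)$, then $U=O(\varepsilon)$ and $z^\circ=\dot z=0$, so (19) holds. Otherwise, (17) and $\dot d^{\mathsf T}d^\circ=0$ give
$$U=\delta^{\mathsf T}(\dot Rz-\|g\|\dot d)+\dot d^{\mathsf T}\Delta Rz+O(\varepsilon).$$
If $z^\circ=0$, then $s\to0$ and (16) gives $U\approx0$, as required. If $z^\circ\ne0$, then $\delta=O(\omega)$ and $\|g\|\to\nu^\circ$. By (13),
$$U\approx\dot\nu\,\delta^{\mathsf T}d^\circ-\delta^{\mathsf T}R^\circ\dot z+\dot d^{\mathsf T}\Delta Rz^\circ .$$
Here $2\delta^{\mathsf T}d^\circ=\|d\|^2-1-\|\delta\|^2=O(\omega^2)$ by (17), and $-\delta^{\mathsf T}R^\circ\dot z\approx d^{\circ\mathsf T}\Delta R\dot z$ by (18). This proves (19).

Summing (19) over the atoms gives $\Delta u^{\mathsf T}(\dot b-\dot u)\approx-\dot u^{\mathsf T}\Delta u$, that is, $\dot b^{\mathsf T}\Delta u\approx0$. Take $\dot b=e_m$ for each $m\in\mathcal M$. The corresponding rows span the row space of $\mathcal F$, so $\|\Delta u\|=O(\varepsilon)+o(\omega)$. Hence $\omega=O(\varepsilon)$, and (7) is proved.

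**Rates.** With $\bar h=h^\star$, inequality (7) gives (11) with $\theta=1/2$. So $\mathrm{err}_t\lesssim\sqrt{\eta_t}$. Under the split rule, (9) gives $\eta_t-\eta_{t+1}\gtrsim\eta_t$, which proves (a).

Under the original rule, (9) gives $\eta_t-\eta_{t+1}\gtrsim\eta_t^{3/2}$, whence $\eta_t=O(t^{-2})$. If all atoms of the limit are used, then eventually $\|\Delta D\|^2\lesssim Q$ by Appendix A. Hence $\|v_2\|\lesssim Q$ and $\Gamma\lesssim Q$, so $\eta_t-\eta_{t+1}\gtrsim Q_t\gtrsim\eta_t$. ∎

## Appendix D: Proof of Theorem 4

**Necessity.** Condition (T1) is clear. Let $V$ lie in one of the spaces in (T2). If there is an extra index $j$, choose the sign of $V$ so that $\sigma_jB_j\ge0$. For small $\alpha\ge0$, the penalty is affine along $S(\alpha)$, and the linear term of $h_b(S(\alpha))$ vanishes by (3). Since $h\le h_b$ with equality at $S$, expansion (6) gives $H(V,V)\ge0$.

**Sufficiency.** Take a branch through $(b,S)$ and put $\dot V=(\dot D,\dot Z)\in T_\Omega$. For $V=(A,B)\in T_E$, multiply the first identity in (13) by $B_{pi}$ and the second by $a_p^{\mathsf T}$, and sum. Since $\dot u=J\dot V$, at every point of the branch
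$$H(\dot V,V)=\dot b^{\mathsf T}JV\qquad(V\in T_E).\tag{20}$$
If the right side vanishes for all $\dot b$, the spanning condition gives $JV=0$.

Call $V$ *flat* if $A=0$, $\mathcal F(DB)=0$, and each $R\beta_p$ is a multiple of $d_p$. By (5), a flat $V\in T_E$ satisfies $H(V,\cdot)=0$ on $T_E$.

**Lemma 2.** *Let $\Omega\subseteq\Lambda\subseteq E$. At every point of the branch, the following hold.*

*(a) The kernel of $H$ on $T_\Lambda$ consists of the flat directions in $T_\Lambda$.*

*(b) Suppose $H\succeq0$ on $T_\Lambda$. Let $\psi$ be a linear functional on $T_\Lambda$ that depends only on $B$. If $\psi$ vanishes on all flat directions and on all $\dot V$, then $\psi=0$.*

*Proof:* Suppose that $V\in T_\Lambda$ satisfies $JV=0$ and $H(V,(A',0))=0$ for all admissible $A'$. Taking $A'=A$ gives $\sum_pa_p^{\mathsf T}R\beta_p=\sum_p\nu_p\|a_p\|^2$, so
$$H(V,V)=-\sum_p\nu_p\|a_p\|^2 .$$
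If also $H(V,V)\ge0$, then $A=0$, since $\nu_p>0$ for used atoms. Varying $A'$ then shows that $V$ is flat.

For (a), a kernel vector has $JV=0$ by (20), and this observation applies. For (b), $\psi$ vanishes on the kernel, so $\psi=H(V,\cdot)$ for some $V\in T_\Lambda$. By (20), $\dot b^{\mathsf T}JV=\psi(\dot V)=0$ for all $\dot b$. The observation applies again, so $V$ is flat and $\psi=0$. ∎

**Step 1: $H\succeq0$ on $T_E$.** For $j\in E\setminus\Omega$, the functional $B_j$ is nonzero on $T_{\Omega\cup\{j\}}$ and vanishes on every $\dot V$. By (T2) and Lemma 2(b), this space contains a flat direction with $B_j\ne0$. Thus $T_E$ is spanned by $T_\Omega$ and flat directions, and $H\succeq0$ on $T_E$. The type is constant, so this holds on the whole branch.

**Step 2: Vanishing measurements do not involve $E$.** Let $m\in\mathcal M$ satisfy $u_m=0$, and put $G_m=\mathcal F^*(e_m)$. Then $u_m=0$ on the whole branch. At any of its points, (20) with $\dot b=e_m$ gives $H(\dot V,\dot V)=\dot u_m=0$. By semidefiniteness, this $\dot V$ is in the kernel of $H$ on $T_E$. There are two consequences.

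First, this $\dot V$ is flat. Therefore
$$D\text{ and }u\text{ are constant above the line }b+\tau e_m,\quad\text{and}\quad R(\tau)=R+\tau G_m.\tag{21}$$
Second, (20) gives $(JV)_m=0$ for all $V\in T_E$. Hence $d_p^{\mathsf T}G_me_i=0$ for $(p,i)\in E$, and $G_mz_p$ is a multiple of $d_p$. Together these give $G_mz_p=0$ on the whole branch. So $G_m\dot z_p=0$ for every $\dot b$.

Now let $V=(0,B)\in T_E$ be flat at $(b,S)$. Above the line in (21), $H(V,V)=\|\mathcal F(DB)\|^2=0$. So $V$ stays in the kernel and stays flat. Thus $(R+\tau G_m)\beta_p$ is a multiple of $d_p$ for all small $\tau$. Since $d_p^{\mathsf T}G_m\beta_p=0$, it follows that $G_m\beta_p=0$.

Lemma 2(b) now applies to each component of $G_m\beta_p$, viewed as a functional on $T_E$. It shows that $G_me_i=0$ whenever $(p,i)\in E$. Consequently,
$$u_m(S')=0\quad\text{for all }S'\text{ with }\operatorname{supp}Z'\subseteq E.\tag{22}$$

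**Step 3: Entries outside $E$ are strictly inactive.** Near $S$ we have $h=\min_{b'\in\mathcal B(S)}h_{b'}$. Let $(p,i)\notin E$, let $b'=\xi\odot b\in\mathcal B(S)$, and let $R'=\mathcal F^*(b'-u)$. By (T1), $|d_p^{\mathsf T}r_i'|\le\lambda$.

Suppose equality holds. It then persists on the branch, so (21) forces $d_p^{\mathsf T}G_me_i=0$ for each $m\in\mathcal M$ with $u_m=0$. The vectors $b'$ and $b$ differ only in such entries. Hence $|d_p^{\mathsf T}r_i|=|d_p^{\mathsf T}r_i'|=\lambda$, contradicting $(p,i)\notin E$. So the inequality is strict.

**Step 4: Local minimality.** Let $S'$ be feasible and close to $S$. By Step 3 and the mean value theorem, deleting the entries of $Z'$ outside $E$ increases none of the functions $h_{b'}$ with $b'\in\mathcal B(S)$. Next, set the atoms unused in $S$ to zero, and replace every other pair $(d_p',z_p')$ by $(d_p'/\|d_p'\|,\ \|d_p'\|z_p')$. This preserves the product and does not increase the penalty.

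The resulting point $S''$ is close to $S$. It lies on the manifold $\mathcal N$ on which the atoms used in $S$ have unit norm, the other atoms vanish, and the codes are supported in $E$. By (22),
$$h(S')\ge h(S'')=h_b(S'')\ge\varphi(S''),\qquad\varphi=f_b+\lambda\sum_{j\in E}\sigma_jz_j .$$

On $\mathcal N$, the smooth function $\varphi$ has a critical point at $S$, with value $h(S)$ and Hessian $H\succeq0$. By Lemma 2(a), the kernel $K$ of the Hessian is the space of flat directions. On $S+K$, both $D$ and $R$ are constant and $Rz_p$ remains a multiple of $d_p$. So $S+K$ consists of critical points, all with the same value. The Hessian is positive definite transversally to $S+K$ near $S$. Taylor's theorem in the transversal directions gives $\varphi(S'')\ge h(S)$. ∎

## Appendix E: Proof of Theorem 1

Let $S^{(t)}$ denote the iterate after line 2 of Algorithm 1. Escape steps only decrease $h$, so (7) and (9) imply that $\eta_t$ decays geometrically. An escape accepted at time $t$ requires $\eta_{t-1}\ge1/t$, so only finitely many are accepted. By Theorems 2 and 3, the run converges linearly to some $S^\star$.

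For large $t$, the rounded point $\widehat S$ therefore has the same code support as $S^\star$ and lies within $O(\rho^t)$ of it. Restrict to infinitely many powers of two at which $b^{(t)}$ equals a fixed $b$. Then $(b,S^\star)$ is stationary, $b\in\mathcal B(S^\star)$, and $h_b(\widehat S)=h^\star+O(\rho^t)$. Below, $c$ denotes a positive constant.

If (T1) fails at $S^\star$, then local Lipschitz continuity of $h$ shows that a candidate (C1) has value at most $h^\star-c\alpha+O(\rho^t)$.

If (T2) fails on $T_\Lambda$, then the least eigenvalue of $H$ on $T_\Lambda$ at $\widehat S$ is eventually at most $-2c$. If $\Lambda$ has an extra index $j$, take the sign of the eigenvector for which $\sigma_jB_j\ge0$. The penalty along $\widehat S(\alpha)$ is then affine, and the linear term of $h_b(\widehat S(\alpha))$ is $O(\rho^t)$ by (3). By (6), a candidate (C2) has value at most $h^\star-c\alpha^2+O(\alpha^3+\rho^t)$.

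Since $\alpha=t^{-1/3}$, either candidate would be accepted at all large times under consideration, which is impossible. So (T1) and (T2) hold, and $S^\star$ is a local minimizer by Theorem 4.

Finally, suppose $S^\star$ has an unused atom. The following argument is in the spirit of [26]. If $\|r_i^\star\|>\lambda$ for some $i$, a candidate (C3) has value at most $h^\star-c\alpha+O(\alpha^2+\rho^t)$, which is again impossible. Hence $\|r_i^\star\|\le\lambda$ for all $i$, and every feasible $S$ satisfies
$$h_b(S)-h_b(S^\star)=\tfrac12\|u-u^\star\|^2+\sum_{p,i}\big(\lambda|z_{pi}|-z_{pi}d_p^{\mathsf T}r_i^\star\big)\ge0.\qquad∎$$

## Appendix F: Proof of Theorem 5

For each choice of $\Omega$ and $E$, apply Lemma 1 to the set of pairs $(y,S)$ for which $S$ is stationary with these index sets, all atoms are used, and $u_m\ne0$ on $\mathcal M$. For generic $y$, an identifiable limit $S^\star$ lies on a smooth branch $S(y')$ in this set. The loss $f$ is smooth near $S^\star$.

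Let $\mathcal N$ be the manifold with unit atoms, free code entries on $\Omega$, entries $z_j=\tau_j\sigma_j^\star$ with $\tau_j\in\mathbb R$ on $E\setminus\Omega$, and zero entries elsewhere. The function
$$\varphi=f+\lambda\sum_{j\in\Omega}|z_j|+\lambda\sum_{j\in E\setminus\Omega}\tau_j$$
is smooth on $\mathcal N$ near its critical point $S^\star$. In this appendix, $H$ is its Hessian and $J$ is the differential of $(|u_m|)_{m\in\mathcal M}$ on $\mathcal N$, both at $S^\star$. Let $\mathcal O$ be the tangent space of the orbit of phase ambiguities. Identifiability gives $\ker J=\mathcal O$.

Both the branch and the orbit lie in $\mathcal N$, with all $\tau_j=0$. Along them, the gradient of $\varphi$, taken with the corresponding data, vanishes except for the components $\lambda(1-\langle\sigma_j^\star,\sigma_j\rangle)$. These vanish to second order because $|\sigma_j|=1$. Differentiation gives
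$$H(\dot V,\cdot)=\dot y^{\mathsf T}J(\cdot),\qquad\mathcal O\subseteq\ker H .$$
The first identity implies $\ker H\subseteq\ker J$, so $\ker H=\mathcal O$.

Suppose $j\in E\setminus\Omega$. The differential of $\tau_j$ vanishes on $\mathcal O$, so it equals $H(V,\cdot)$ for some $V$. It also vanishes on every $\dot V$, so $JV=0$. Then $V\in\ker H$ and the differential is zero, which is absurd. Hence $E=\Omega$, and $h=\varphi$ on $\mathcal N$.

The orbit is a manifold of critical points whose tangent space is $\ker H$. By the Morse–Bott lemma [28], $h-h^\star$ is locally a nondegenerate quadratic form in coordinates transversal to the orbit. Therefore $|h-h^\star|\lesssim\|\operatorname{grad}_{\mathcal N}h\|^2$ on $\mathcal N$ near $S^\star$.

For large $t$, the point $S^+$ of Appendix A lies in $\mathcal N$, because $E=\Omega$ and all $\nu_p>0$. Its optimality condition and $\nabla f_b(S)=\nabla f(S)$ give $\|\operatorname{grad}_{\mathcal N}h(S^+)\|\lesssim\|S^+-S\|$. Also $h_b(S^+)-h(S^+)\lesssim\|S^+-S\|^2$, since $f_b$ and $f$ are tangent at $S$. By (10), $\eta_t\lesssim Q_t$.

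All atoms are used, so $\eta_t-\eta_{t+1}\gtrsim Q_t$, as at the end of Appendix C. Thus $\eta_t$ decays geometrically, and (12) with $\theta=1/2$ gives $\mathrm{err}_t\lesssim\sqrt{\eta_t}$. ∎
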